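\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hG}{\widehat G}
\newcommand{\hp}{\widehat\psi}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Eval}{\textsc{Evaluate}}
\title{Learning Equilibria of Many-Player Markov Games\\without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

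\begin{document}
\maketitle

\begin{abstract}
We study online learning in general-sum Markov games with $m$ players and horizon $H$, where each player has $d$ features of the state and its own action. Existing guarantees that avoid exponential dependence on $m$ in this model assume Bellman completeness. We show that realizability suffices. Suppose that each player's advantage function is linear whenever all players act greedily with respect to linear scores. Then, for returns in $[0,1]$, a decentralized algorithm finds an $\eps$-approximate Markov coarse correlated equilibrium from $\widetilde O(m^2d^4H^5(m+dH^2)\eps^{-2})$ episodes. The bound does not involve the number of states or actions. No simulator or coverage condition is needed, and a small approximation error is tolerated. Exploration rests on a routine that evaluates all deviations of one player at once, by learning directions to which every true coefficient is nearly orthogonal. We also treat arbitrary layerwise policy classes under an averaged form of realizability. The results concern sample complexity: the evaluation routine uses exhaustive search.
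\end{abstract}

\section{Introduction}
A game with $m$ players has exponentially many joint actions. Independent function approximation avoids modelling them: each player fits values that depend only on the state and its own action. With linear features, this permits learning a coarse correlated equilibrium from polynomially many episodes~\cite{cui,wang,dai}. These results assume a strong form of Bellman completeness, in which the marginal backup of \emph{every} bounded function of the next state is linear. In effect, each player faces a linear MDP. We ask whether it is enough for the players' actual value functions to be linear.

We prove that it is. Linearity is needed only for profiles of linear greedy policies, and only for differences between a player's action values. The algorithm builds a correlated policy backward through the layers. Its labels are complete returns of the suffix already built, so their means are true action values, to which realizability applies. The players then compute approximate best responses. If these responses rarely visit uncertain states, the policy is an equilibrium. Otherwise one of them supplies a new distribution for the next backward pass.

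Finding the best responses requires exploration, and the usual bonuses do not have linear backups. We use a different measure of progress. The learner executes a policy whose value is still ambiguous and compares its mean features with those of earlier policies. Either it finds a new direction, or it obtains a linear relation among the executed policies. Splicing policies at one layer shows that such a relation produces a vector nearly orthogonal to the true coefficients of \emph{all} policies. This vector removes a direction of ambiguity. Each outcome can occur only $\widetilde O(dH)$ times.

The resulting bound has the optimal exponent in $\eps$ and is free of the sizes of the state and action spaces, even logarithmically. For the latter property, we control the stage regret on average under each of finitely many policy profiles, instead of separately at each state.

\paragraph{Related work.}
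In tabular games, V-learning and its relatives avoid exponential dependence on $m$~\cite{jin,song,mao}, and Daskalakis, Golowich, and Zhang~\cite{dgz} do so with a Markov output policy. Cui, Zhang, and Du~\cite{cui} and Wang, Liu, Bai, and Jin~\cite{wang} introduce independent linear approximation. The former obtain an $\eps^{-4}$ rate. The latter obtain $\eps^{-2}$ with polynomial dependence on the number of actions. Dai, Cui, and Du~\cite{dai} remove that dependence, with a factor logarithmic in the number of states. All three assume exact or approximate completeness, for somewhat different classes of opponents' policies. Our assumption is implied by that of~\cite{wang}. To our knowledge, no polynomial bound was known in this model without completeness. We do not claim to improve the horizon dependence or running time of these algorithms when completeness holds.

For one player, Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz} prove polynomial sample complexity when every policy has linear action values. Mhammedi~\cite{mhammedi} gives an oracle-efficient algorithm, and Ke, Zhang, and Wang~\cite{ke} give an efficient one for deterministic transitions. These results do not apply under our weaker assumption. The idea that a failed consistency check reveals a direction in which all coefficients are small comes from~\cite{weisz}; we combine it with elimination by averaged errors, as in~\cite{olive}. Our outer loop follows the policy replay of~\cite{cui,wang}, with Monte Carlo labels as in~\cite{psdp}. At each layer we use perturbed leaders~\cite{kalai,abernethy}, as does~\cite{wang}, together with action centering~\cite{greenewald}.

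\section{Model and main result}\label{sec:model}
The game has $m$ players, measurable state spaces $\mathcal S_1,\ldots,\mathcal S_H$, and a finite ordered action set $\mathcal A_i$ for each player. At layer $h$ the players act simultaneously. The state and joint action determine the law of the rewards and next state. These laws and the initial distribution are unknown, and they can be sampled only by playing episodes from the start. Rewards lie in $[0,1/H]$, so returns lie in $[0,1]$. For rewards in $[0,1]$, replace $\eps$ by $\eps/H$.

Player $i$ knows bounded measurable features $\phi_{i,h}:\mathcal S_h\times\mathcal A_i\to\R^d$. Write $a^0$ for its first action, and put
\[
x_{i,h}(s,a)=\phi_{i,h}(s,a)-\phi_{i,h}(s,a^0).
\]
A \emph{rule} is a measurable map $\mathcal S_h\to\mathcal A_i$. For $w\in\R^d$, the \emph{greedy rule} $u_w$ selects the first maximizer of $x_{i,h}(s,a)^\top w$. In particular, $u_0$ always selects $a^0$. A \emph{profile} $\pi$ specifies a rule for each player and layer. Let $Q^\pi_{i,h}(s,a)$ be player $i$'s expected return when play starts at $s\in\mathcal S_h$, its first action is $a$, and all other actions follow $\pi$. Its advantage over the first action is
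\[
D^\pi_{i,h}(s,a)=Q^\pi_{i,h}(s,a)-Q^\pi_{i,h}(s,a^0).
\]

\begin{assumption}[Linear advantages of greedy profiles]\label{ass:main}
There is $\zeta\in[0,1]$ such that, for every profile $\pi$ of greedy rules and all $i,h$, some $\theta\in\R^d$ satisfies
\begin{equation}\label{eq:real}
\sup_{s,a}|D^\pi_{i,h}(s,a)-x_{i,h}(s,a)^\top\theta|\le\zeta.
\end{equation}
\end{assumption}

For comparison, the completeness condition of~\cite{wang} asks that the mean of player $i$'s reward plus $f(S_{h+1})$ be linear in $\phi_{i,h}$, against greedy opponents, for every bounded $f$. Choosing $f$ to be the continuation value of $\pi$ gives \eqref{eq:real} with $\zeta=0$. Section~\ref{sec:scope} shows that the converse fails.

Apply John's theorem~\cite{ball} to the closed symmetric convex hull of the vectors $x_{i,h}(s,a)$. After a linear change of coordinates, this hull lies in the unit ball and contains the ball of radius $d^{-1/2}$ in its span. The set of greedy rules is unchanged. We therefore assume that $\norm{x_{i,h}}_2\le1$ and that the coefficients in \eqref{eq:real} lie in the known symmetric convex body
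\[
\Theta_{i,h}=\Bigl\{\theta:\norm\theta_2\le2\sqrt d,\ \sup_{s,a}|x_{i,h}(s,a)^\top\theta|\le2\Bigr\}.
\]

Fix $\eps,\delta\in(0,1)$ and set
\begin{equation}\label{eq:L}
L=\Bigl\lceil C\log\frac{2mdH}{\eps\delta}\Bigr\rceil,\qquad\kappa=2^{-L}.
\end{equation}
The proofs compare $2^L$ with finitely many fixed polynomials in $m,d,H,\eps^{-1},\delta^{-1},L$. The absolute constant $C$ is chosen so that $2^L$ exceeds all of them.

For $w\ne0$, obtain $[w]$ by rounding each coordinate of $w/\norm w_2$ toward zero to a multiple of $\kappa$. Let $[0]=0$. The rounding error has norm at most $\kappa\sqrt d$, so
\begin{equation}\label{eq:round}
x_{i,h}(s,u_{[w]}(s))^\top w\ge\max_a x_{i,h}(s,a)^\top w-2\kappa\sqrt d\,\norm w_2.
\end{equation}
The set $\cU_{i,h}=\{u_{[w]}:w\in\R^d\}$ of \emph{grid rules} satisfies $\log|\cU_{i,h}|\le2dL$. Write $\Pi_i=\prod_h\cU_{i,h}$.

A \emph{layered mixture} $\sigma=(\sigma_1,\ldots,\sigma_H)$ draws one grid rule for each player from the joint distribution $\sigma_h$, independently across layers. It defines a correlated Markov policy. Against its marginal $\sigma_{-i}$, player $i$ faces an MDP. Writing $V_i$ for expected return, define
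\[
\Gap(\sigma)=\max_i\Bigl\{\sup_{\pi_i}V_i(\pi_i,\sigma_{-i})-V_i(\sigma)\Bigr\}.
\]
The supremum is over all policies in that MDP, whether greedy or not. If $\Gap(\sigma)\le\eps$, then $\sigma$ is an $\eps$-approximate Markov coarse correlated equilibrium.

\begin{lemma}[Mixtures and best responses]\label{lem:mix}
Any average of the functions $D^\pi_{i,h}$ over grid profiles satisfies \eqref{eq:real} with a coefficient in $\Theta_{i,h}$. Moreover, for every layered mixture $\sigma$,
\[
\max_{\pi_i\in\Pi_i}V_i(\pi_i,\sigma_{-i})\ge\sup_{\pi_i}V_i(\pi_i,\sigma_{-i})-H(2\zeta+4\kappa d).
\]
\end{lemma}
\begin{proof}
For the first claim, average the coefficients. All rules of $\sigma_{-i}$ can be drawn before play starts. Hence the first claim covers the advantages of each policy of $\Pi_i$ in the MDP induced by $\sigma_{-i}$.

Construct such a policy backward. Its advantage at layer $h$ depends only on its later rules. Take a coefficient $\theta$ for this advantage, and use $u_{[\theta]}$ at layer $h$. By \eqref{eq:round}, no action improves on the chosen one by more than $2\zeta+4\kappa d$ under this continuation. Telescoping along the trajectory of any other policy proves the second claim.
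\end{proof}

\begin{theorem}[Equilibrium learning from realizability]\label{thm:main}
Let Assumption~\ref{ass:main} hold with $\zeta\le\eps/(480\,dH^{5/2}L)$. With probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} returns a layered mixture $\sigma$ with $\Gap(\sigma)\le\eps$. It always uses at most
\[
O\!\left(\frac{m^2d^5H^7L^5+m^3d^4H^5L^3}{\eps^2}\right)
\]
episodes. Each player uses only its own features and rewards, a shared random seed, and at most $mHdL$ rounds of announcements, in each of which a player names a layer or stays silent.
\end{theorem}

\section{Algorithm: backward passes and best responses}\label{sec:alg}
We write $\norm v_M^2=v^\top Mv$. Unspecified choices are made by fixed measurable selections.

\subsection{Parameters and probes}
Set
\begin{equation}\label{eq:params}
\lambda=400\,mdHL,\quad\beta=51\sqrt{\lambda d},\quad
n=\Bigl\lceil\frac{32H^2\beta^2}{\eps^2}\Bigr\rceil,\quad N=ndL,\quad\alpha=\frac\eps8.
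\end{equation}
A \emph{probe} for $(i,h)$ consists of a joint policy for the layers before $h$ and a rule $p$ for player $i$ at layer $h$. Running it produces the vector $z=x_{i,h}(S_h,p(S_h))$.

The algorithm keeps a list $\cP_{i,h}$ of probes. Each list has $dL$ slots and starts empty. To \emph{sample the list}, choose a slot uniformly and run its probe. An empty slot gives $z=0$ and uses no episode. For this distribution of $z$, let $\Sigma_{i,h}=\E[zz^\top]$ and
\begin{equation}\label{eq:Lambda}
\Lambda_{i,h}=\lambda I+N\Sigma_{i,h}
=\lambda I+n\sum_{\text{probes in }\cP_{i,h}}\E_{\rm probe}[zz^\top].
\end{equation}
These two matrices appear only in the analysis.

\subsection{One pass}
Perform Steps 1--3 for $h=H,H-1,\ldots,1$, and then Steps 4--5.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Estimate the design.} Each player $i$ samples its list $N$ times and forms
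\[
\hL_{i,h}=\lambda I+\sum zz^\top,\quad
R_{i,h}(s)=\max_a\norm{x_{i,h}(s,a)}_{\hL_{i,h}^{-1}},\quad
b_{i,h}(s)=\min\{1,\beta R_{i,h}(s)\}.
\]
\item \textbf{Play $N$ rounds.} Start with $W_{j,1}=0$ for every player $j$. The \emph{round-$k$ strategy} of player $j$ draws a fresh private vector $\xi\sim\mathcal N(0,\hL_{j,h}^{-1})$ and uses the rule $u_{[W_{j,k}+\xi]}$.

In round $k$, each player $i$ in turn samples its list and obtains $z$. It draws a uniform sign $\varsigma$ and plays the probe's action $p(S_h)$ if $\varsigma=1$, and $a^0$ otherwise. The others use their round-$k$ strategies at layer $h$. Everyone then follows $\sigma_{h+1},\ldots,\sigma_H$. With $Y$ its return from layer $h$ onward, player $i$ sets
\[
g_{i,k}=2\varsigma Y\,\hL_{i,h}^{-1}z,\qquad W_{i,k+1}=W_{i,k}+g_{i,k}.
\]
An empty slot gives $g_{i,k}=0$.
\item \textbf{Fix the layer.} Define $\sigma_h$ by drawing a common uniform index $k\le N$ and letting all players use their round-$k$ strategies.
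\item \textbf{Find best responses.} Each player $i$ in turn runs \Eval{} from Section~\ref{sec:eval} on $\Pi_i$, while the others follow $\sigma_{-i}$. Let $\pi_i^\dagger$ maximize the returned estimate.
\item \textbf{Stop or add a probe.} For each $i$, play $(\pi_i^\dagger,\sigma_{-i})$ for $n$ episodes and average $b_{i,h}(S_h)$ at every layer. If all $mH$ averages are at most $3\eps/(8H)$, return $\sigma$. Otherwise take the first violating pair $(i,h)$. Add to $\cP_{i,h}$ the probe that follows $(\pi_i^\dagger,\sigma_{-i})$ and selects an action attaining $R_{i,h}(S_h)$. If that list is now full, abort. If not, start a new pass.
\end{enumerate}

\section{Evaluating all deviations of one player}\label{sec:eval}
In this section the opponents are fixed, so we work in an MDP and omit $i$. Let $\Pi=\prod_h\cU_h$, where each $\cU_h$ is any set of rules with $u_0\in\cU_h$ and $\log|\cU_h|\le\ell$. For $\rho,\pi\in\Pi$ and $u\in\cU_h$, define
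\begin{gather*}
X_h(\rho,u)=\E_\rho\,x_h(S_h,u(S_h)),\qquad
G_h(\rho,\pi)=X_h(\rho,\pi_h)-X_h(\rho,\rho_h),\\
\psi(\rho)=\bigl(1,X_1(\rho,\rho_1),\ldots,X_H(\rho,\rho_H)\bigr)\in\R^{dH+1}.
\end{gather*}
The parameters are
\[
J=2dHL,\quad\nu=\frac{\alpha}{60\,dH^{5/2}L},\quad\tau=9H\nu\sqrt J,\quad
\gamma=\frac{\nu^2}{25dH},\quad n_0=\Bigl\lceil\frac{32(\ell+2d+L)}{\nu^2}\Bigr\rceil.
\]
We need realizability only on average: for each $\pi\in\Pi$ and $h$, some $\theta_h^\pi\in\Theta_h$ satisfies
\begin{equation}\label{eq:mean}
\bigl|\E_\rho D_h^\pi(S_h,u(S_h))-\ip{X_h(\rho,u)}{\theta_h^\pi}\bigr|\le\nu
\qquad(\rho\in\Pi,\ u\in\cU_h).
\end{equation}
In Step~4 we take $\ell=2dL$. Condition \eqref{eq:mean} then follows from Lemma~\ref{lem:mix}, because the hypothesis of Theorem~\ref{thm:main} is exactly $\zeta\le\nu$.

To \emph{execute} $\rho$, play it for $n_0$ episodes. Hats denote the empirical versions of $V(\rho)$, $X_h(\rho,\cdot)$, $G_h(\rho,\cdot)$, and $\psi(\rho)$ from those episodes. Note that $\hG_h(\rho,\rho)=0$. The execution is \emph{accurate} if
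\begin{equation}\label{eq:accurate}
|\widehat V(\rho)-V(\rho)|\le\nu,\qquad
|\ip{\widehat X_h(\rho,u)-X_h(\rho,u)}{\theta}|\le\nu
\quad\text{for all }h,\ u\in\cU_h,\ \theta\in\Theta_h.
\end{equation}

\begin{lemma}[Two linear identities]\label{lem:ident}
Assume \eqref{eq:mean}. For every accurate execution of a policy $\rho$ and every $\pi\in\Pi$,
\begin{equation}\label{eq:id1}
\Bigl|V(\pi)-\widehat V(\rho)-\sum_h\ip{\hG_h(\rho,\pi)}{\theta_h^\pi}\Bigr|\le5H\nu.
\end{equation}
For all $\pi,\pi'\in\Pi$ and $h$, there is a vector $y$ with $\norm y_2\le5\sqrt{dH}$ such that every accurate execution of every $\rho$ satisfies
\begin{equation}\label{eq:id2}
\bigl|\ip{\hG_h(\rho,\pi)}{\theta_h^{\pi'}}-\ip{\hp(\rho)}{y}\bigr|\le4H\nu.
\end{equation}
\end{lemma}
\begin{proof}
The performance difference identity~\cite{kakade} reads
\begin{equation}\label{eq:pdl}
V(\pi)-V(\rho)=\sum_h\E_\rho\bigl[D_h^\pi(S_h,\pi_h(S_h))-D_h^\pi(S_h,\rho_h(S_h))\bigr].
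\end{equation}
Applying \eqref{eq:mean} to its $2H$ terms costs $2H\nu$. Passing to empirical quantities costs $(2H+1)\nu$. This proves \eqref{eq:id1}.

For \eqref{eq:id2}, let $\pi^+$ and $\pi^-$ use $u_0$ before layer $h$ and follow $\pi'$ after it. At layer $h$, let $\pi^+$ use $\pi_h$ and let $\pi^-$ use $u_0$. Both belong to the product class $\Pi$. Let $\rho^\pm$ follow $\rho$ before layer $h$ and $\pi^\pm$ from that layer on. Then
\[
V(\rho^+)-V(\rho^-)=\E_\rho D_h^{\pi'}(S_h,\pi_h(S_h)),\qquad
V(\rho^\pm)=V(\pi^\pm)+\sum_{t<h}\E_\rho D_t^{\pi^\pm}(S_t,\rho_t(S_t)),
\]
where the second equality is \eqref{eq:pdl}. Combining them with \eqref{eq:mean} gives
\[
\Bigl|\ip{X_h(\rho,\pi_h)}{\theta_h^{\pi'}}-V(\pi^+)+V(\pi^-)
-\sum_{t<h}\ip{X_t(\rho,\rho_t)}{\theta_t^{\pi^+}-\theta_t^{\pi^-}}\Bigr|\le(2h-1)\nu.
\]
Replacing each $X$ by $\widehat X$ adds at most $(2h-1)\nu$. Take $y$ with blocks
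\[
y_0=V(\pi^+)-V(\pi^-),\quad y_t=\theta_t^{\pi^+}-\theta_t^{\pi^-}\ (1\le t<h),\quad
y_h=-\theta_h^{\pi'},\quad y_t=0\ (t>h).
\]
It does not depend on $\rho$, and its norm is at most $1+4\sqrt{dH}$.
\end{proof}

\paragraph{The routine \Eval.}
Maintain the executed policies $\rho_1,\ldots,\rho_k$ and a list $\cR_h\subset\R^d$ for each layer, all initially empty. An \emph{ambiguity} consists of $\pi\in\Pi$, $\Delta\in[\alpha,1]$, and vectors $e_h\in2\Theta_h$ such that
\begin{equation}\label{eq:amb}
\Bigl|\Delta-\sum_h\ip{\hG_h(\rho_j,\pi)}{e_h}\Bigr|\le10H\nu\quad(j\le k),\qquad
|\ip r{e_h}|\le2\tau\quad(h\le H,\ r\in\cR_h).
\end{equation}
While an ambiguity exists, choose one and execute its policy $\pi$. Let $M=\gamma I+\sum_{j\le k}\hp(\rho_j)\hp(\rho_j)^\top$. If $\norm{\hp(\pi)}_{M^{-1}}\le1$, compute
\[
c_j=\hp(\rho_j)^\top M^{-1}\hp(\pi),\qquad r_h=\sum_{j\le k}c_j\hG_h(\rho_j,\pi),
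\]
and append $r_h$ to $\cR_h$ at one layer $h$ that maximizes $\ip{r_h}{e_h}$. In either case, record $\pi$ and its estimates as $\rho_{k+1}$.

When no ambiguity remains, return for each $\pi\in\Pi$ any $\widetilde V(\pi)=v\in[0,1]$ for which some vectors $\theta_h\in\Theta_h$ satisfy
\begin{equation}\label{eq:fit}
\Bigl|v-\widehat V(\rho_j)-\sum_h\ip{\hG_h(\rho_j,\pi)}{\theta_h}\Bigr|\le5H\nu\quad(j\le k),\qquad
|\ip r{\theta_h}|\le\tau\quad(h\le H,\ r\in\cR_h).
\end{equation}
If there is no such $v$, return zero for $\pi$.

In an iteration that appends a vector, $\norm c_2^2+\gamma\norm{M^{-1}\hp(\pi)}_2^2=\norm{\hp(\pi)}_{M^{-1}}^2\le1$. Therefore, as long as $k\le J$,
\begin{equation}\label{eq:ridge}
\norm c_1\le\sqrt J,\qquad
\Bigl\lVert\hp(\pi)-\sum_jc_j\hp(\rho_j)\Bigr\rVert_2=\gamma\norm{M^{-1}\hp(\pi)}_2\le\sqrt\gamma.
\end{equation}

\begin{lemma}[Termination]\label{lem:term}
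On every outcome, \Eval{} makes fewer than $J$ executions.
\end{lemma}
\begin{proof}
Suppose otherwise, and consider the first $J$ iterations. Either at least $dHL$ of them append nothing, or some list receives at least $dL$ vectors.

An iteration that appends nothing at least doubles $\det M$. Since $\norm\hp_2^2\le H+1$, the first case gives $2^{dHL}\le(1+J(H+1)/\gamma)^{dH+1}$. This contradicts the choice of $L$.

Now consider an iteration that appends a vector. The first coordinate of \eqref{eq:ridge} gives $\sum_jc_j\ge1-\sqrt\gamma\ge3/4$. By \eqref{eq:amb},
\[
\sum_h\ip{r_h}{e_h}\ge\Delta\sum_jc_j-10H\nu\sqrt J\ge\frac{3\alpha}4-\frac\alpha4.
\]
Thus the chosen layer has $\ip{r_h}{e_h}\ge\alpha/(2H)$. Let $M'=\gamma I+\sum_{r\in\cR_h}rr^\top$ before the addition. If $|\cR_h|<dL$, then \eqref{eq:amb} and $\norm{e_h}_2\le4\sqrt d$ give
\[
\norm{e_h}_{M'}\le\sqrt{16d\gamma+4\tau^2dL}\le\tau\sqrt{5dL}
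=9\sqrt{10}\,dH^{3/2}L\nu<\frac\alpha{2H}.
\]
By Cauchy--Schwarz, $\norm{r_h}_{(M')^{-1}}>1$, so the addition at least doubles $\det M'$. Every appended vector has norm at most $2\sqrt J$. The second case therefore gives $2^{dL}\le(1+4JdL/\gamma)^d$, which again contradicts the choice of $L$.
\end{proof}

\begin{proposition}[Uniform evaluation]\label{prop:eval}
\Eval{} uses at most $Jn_0$ episodes. Under \eqref{eq:mean}, with probability at least $1-4HJe^{-L}$, its output satisfies $|\widetilde V(\pi)-V(\pi)|\le\alpha$ for all $\pi\in\Pi$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:term} gives the episode count. By Lemma~\ref{lem:accurate}, all executions are accurate with the stated probability. Assume that they are.

Let $r_h$ be a vector appended after executing $\pi$. Fix any $\pi'\in\Pi$ and take $y$ from \eqref{eq:id2}. Since $\hG_h(\pi,\pi)=0$, we have $r_h=\sum_jc_j\hG_h(\rho_j,\pi)-\hG_h(\pi,\pi)$. Equations \eqref{eq:id2} and \eqref{eq:ridge} yield
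\[
|\ip{r_h}{\theta_h^{\pi'}}|\le\sqrt\gamma\,\norm y_2+4H\nu(\norm c_1+1)\le\nu+8H\nu\sqrt J\le\tau.
\]
Together with \eqref{eq:id1}, this shows that the true value and coefficients of every policy satisfy \eqref{eq:fit}. If two solutions of \eqref{eq:fit} for one policy had values differing by at least $\alpha$, their difference, taken in the appropriate order, would be an ambiguity. None exists at termination.
\end{proof}

\section{Stage regret and equilibrium quality}\label{sec:proof}
\subsection{Regret under every grid profile}
Fix a pass, a layer $h$, and a player $i$, and suppress these indices where possible. Let $q_k(s,a)$ be the player's expected return from $s$ when it takes $a$, the others use their round-$k$ strategies, and everyone then follows $\sigma_{h+1},\ldots,\sigma_H$. Define
\[
\reg_{i,h}(s,a)=\frac1N\sum_{k=1}^N\Bigl(q_k(s,a)-\E_\xi\,q_k\bigl(s,u_{[W_k+\xi]}(s)\bigr)\Bigr).
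\]
Given the common index, the players randomize independently. Hence $\reg_{i,h}(s,a)$ is the gain from playing $a$ once at $s$ against $\sigma_{-i}$ and following $\sigma$ afterward.

\begin{lemma}[Stage regret]\label{lem:stage}
Condition on the history before Step~1 of this layer. With probability at least $1-3e^{-L}$, we have $\hL\succeq\Lambda/2$, and every grid profile $\rho$ satisfies
\begin{equation}\label{eq:stage}
\E_\rho\reg_{i,h}(S_h,\rho_{i,h}(S_h))\le\E_\rho\,b_{i,h}(S_h)+2\zeta+6\kappa dN^2.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:design}, except with probability $e^{-L}$,
\begin{equation}\label{eq:design}
\norm{\Lambda^{-1/2}(\hL-\Lambda)}_{\rm op}\le\sqrt\lambda/2,\qquad\hL\succeq\Lambda/2.
\end{equation}
Fix such a matrix $\hL$. Let $\E_k$ condition on the history before round $k$, and let $z_k$ be the player's sampled vector in that round. By Lemma~\ref{lem:mix}, there is $\theta_k\in\Theta$, determined by this history, with
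\[
q_k(s,a)-q_k(s,a^0)=x(s,a)^\top\theta_k+\eta_k(s,a),\qquad|\eta_k|\le\zeta.
\]
Put $\bar x_k(s)=\E_\xi\,x(s,u_{[W_k+\xi]}(s))$ and $v_k(s,a)=x(s,a)-\bar x_k(s)$. Then $\norm{v_k(s,a)}_{\hL^{-1}}\le2R(s)$, and
\begin{equation}\label{eq:split}
\reg(s,a)\le2\zeta+\sum_k\ip{v_k}{g_k}
+\frac1N\sum_k\ip{v_k}{\theta_k-N\E_kg_k}+\sum_k\ip{v_k}{\E_kg_k-g_k}.
\end{equation}
We bound the three sums in order.

\emph{Perturbed leaders.} Fix $s$ and let $\Phi(W)=\E_\xi\max_a x(s,a)^\top(W+\xi)$. We have $\Phi(0)\le R(s)\sqrt d$ and $\Phi(W)\ge\max_a x(s,a)^\top W$. Apply \eqref{eq:round} with $w=W_{k+1}+\xi$, whose expected norm is at most $2N+\sqrt d$. This gives
\[
\Phi(W_{k+1})\le\Phi(W_k)+\ip{\bar x_{k+1}(s)}{g_k}+6\kappa dN.
\]
By Pinsker's inequality, the laws of $W_k+\xi$ and $W_{k+1}+\xi$ have total variation distance at most $\norm{g_k}_{\hL}/2$. Also $|x(s,a)^\top g_k|\le R(s)\norm{g_k}_{\hL}$ for every $a$. Thus $\ip{\bar x_{k+1}(s)-\bar x_k(s)}{g_k}\le R(s)\norm{g_k}_{\hL}^2$.

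By \eqref{eq:design} and Lemma~\ref{lem:design}, except with probability $e^{-L}$,
\[
\sum_k\norm{g_k}_{\hL}^2\le8\sum_k\norm{z_k}_{\Lambda^{-1}}^2\le24d.
\]
Summing over rounds and using $\lambda\ge d$, we obtain, for all $s$ and $a$,
\begin{equation}\label{eq:ftpl}
\sum_k\ip{v_k(s,a)}{g_k}\le25\sqrt{\lambda d}\,R(s)+6\kappa dN^2.
\end{equation}

\emph{Bias.} Given the probe and $S_h$, the mean of $2\varsigma Y$ is $q_k(S_h,p(S_h))-q_k(S_h,a^0)$. Consequently
\[
\hL(\theta_k-N\E_kg_k)=(\hL-\Lambda)\theta_k+\lambda\theta_k-N\E_k[z_k\eta_k],
\]
where $\eta_k$ is evaluated at $(S_h,p(S_h))$. In the norm $\norm\cdot_{\Lambda^{-1}}$, the three terms are at most $\sqrt{\lambda d}$, $2\sqrt{\lambda d}$, and $\zeta\sqrt N$. The last bound uses Cauchy--Schwarz and $N\Sigma\preceq\Lambda$. By \eqref{eq:params}, $\sqrt N\le300H\sqrt{dL}\sqrt{\lambda d}/\eps$, so $\zeta\sqrt N\le\sqrt{\lambda d}$. Since $\hL^{-1}\preceq2\Lambda^{-1}$, the second sum in \eqref{eq:split} is at most
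\begin{equation}\label{eq:bias}
2R(s)\cdot4\sqrt2\sqrt{\lambda d}\le12\sqrt{\lambda d}\,R(s).
\end{equation}

\emph{Noise.} Fix a grid profile $\rho$. Let $\chi(s)$ indicate that $\beta R(s)\le1$, and put
\[
\bar R=\E_\rho[\chi(S_h)R(S_h)],\qquad
\bar v_k=\E_\rho[\chi(S_h)\,v_k(S_h,\rho_{i,h}(S_h))].
\]
The number $\bar R$ is fixed before the first round. The vector $\bar v_k$ is determined before round $k$ and has $\norm{\bar v_k}_{\hL^{-1}}\le2\bar R$. From $\hL\succeq\lambda I$ and $N\Sigma\preceq2\hL$, we get
\[
|\ip{\bar v_k}{g_k}|\le\frac{4\bar R}{\sqrt\lambda},\qquad
\E_k\ip{\bar v_k}{g_k}^2\le4\bar v_k^\top\hL^{-1}\Sigma\hL^{-1}\bar v_k\le\frac{32\bar R^2}N.
\]
Inequality \eqref{eq:freedman} with $t=\lambda$ shows that, except with probability $e^{-\lambda}$,
\begin{equation}\label{eq:noise}
\sum_k\ip{\bar v_k}{\E_kg_k-g_k}\le14\sqrt\lambda\,\bar R.
\end{equation}
There are at most $e^{2mdHL}$ grid profiles, so \eqref{eq:noise} holds for all of them except with probability $e^{-L}$.

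Multiply \eqref{eq:split} by $\chi(s)$, set $a=\rho_{i,h}(s)$, and average under $\rho$. By \eqref{eq:ftpl}--\eqref{eq:noise}, the result is at most $\beta\bar R+2\zeta+6\kappa dN^2$. Where $\chi=0$, we have $\reg\le1=b$. Adding the two contributions proves \eqref{eq:stage}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider the event on which Lemma~\ref{lem:stage} and Proposition~\ref{prop:eval} succeed at every use, and every average in Step~5 is within $\eps/(8H)$ of its mean. Appendix~\ref{app:budget} shows that it has probability at least $1-\delta$ and counts the episodes. We work on this event.

\emph{The algorithm does not abort.} When a probe is added to $\cP_{i,h}$, the mean of $b_{i,h}(S_h)$ under that probe exceeds $\eps/(4H)$. Its vector satisfies $\norm z_{\hL^{-1}}=R(S_h)\ge b(S_h)/\beta$. Hence
\[
n\,\E_{\rm probe}\norm z_{\Lambda^{-1}}^2\ge\frac n2\,\E_{\rm probe}\norm z_{\hL^{-1}}^2
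\ge\frac{n\eps^2}{32H^2\beta^2}\ge1.
\]
Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, equation \eqref{eq:Lambda} shows that $\det\Lambda_{i,h}$ at least doubles. A full list would imply $2^{dL}\le(1+N)^d$, contrary to the choice of $L$. Thus some pass returns a mixture $\sigma$.

\emph{The returned mixture is an equilibrium.} Fix $i$. Telescoping the values of $\sigma$ along a trajectory of $(\pi_i^\dagger,\sigma_{-i})$ gives
\[
V_i(\pi_i^\dagger,\sigma_{-i})-V_i(\sigma)
=\sum_h\E_{\pi_i^\dagger,\sigma_{-i}}\reg_{i,h}(S_h,\pi^\dagger_{i,h}(S_h)).
\]
This trajectory law is a mixture of the laws of grid profiles whose $i$th component is $\pi_i^\dagger$. Inequality \eqref{eq:stage} holds for all grid profiles, so it holds for this data-dependent mixture. The stopping test bounds each mean of $b_{i,h}$ by $\eps/(2H)$. The displayed gain is therefore at most $\eps/2+H(2\zeta+6\kappa dN^2)$.

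By Proposition~\ref{prop:eval} and Lemma~\ref{lem:mix}, no policy improves on $\pi_i^\dagger$ against $\sigma_{-i}$ by more than $2\alpha+H(2\zeta+4\kappa d)$. Altogether,
\[
\Gap(\sigma)\le\frac{3\eps}4+4H\zeta+10\kappa dHN^2\le\eps,
\]
because $4H\zeta\le\eps/120$ and the choice of $L$ makes the last term at most $\eps/8$.

Finally, each player stores only its own part of every probe and mixture. The shared seed selects slots and round indices. The only communication identifies the violating pair in Step~5.\qed

\section{Other policy classes and scope}\label{sec:scope}
Wang et al.~\cite{wang} also study equilibria in which both play and deviations are restricted to given policy classes, again under completeness. Proposition~\ref{prop:eval} gives a counterpart for linear advantages and classes that are products over layers. The rules need not be greedy, and the coefficients may depend on the opponents' whole profile. Appendix~\ref{app:classes} contains the proof.

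\begin{theorem}[Arbitrary layerwise classes]\label{thm:classes}
Let $\ell\ge1$, and let each $\cU_{i,h}$ be any set of rules with $u_0\in\cU_{i,h}$ and $\log|\cU_{i,h}|\le\ell$. Put $\Pi_i=\prod_h\cU_{i,h}$, and include a factor $\ell$ inside the logarithm in \eqref{eq:L}. Suppose that \eqref{eq:mean} holds for each player $i$ against each fixed $\pi_{-i}\in\prod_{j\ne i}\Pi_j$. Then $\widetilde O(md^3H^7\ell(\ell+d)\eps^{-4})$ episodes suffice to find, with probability at least $1-\delta$, a distribution $\mu$ on $\prod_i\Pi_i$ such that
\[
\E_{\pi\sim\mu}\bigl[V_i(\pi_i',\pi_{-i})-V_i(\pi)\bigr]\le\eps
\qquad\text{for all }i\text{ and }\pi_i'\in\Pi_i.
\]
\end{theorem}

Assumption~\ref{ass:main} is strictly weaker than completeness. Take a tabular game in which some states are \emph{idle}, meaning that actions there affect neither rewards nor transitions. Enlarge the state to the whole history. At a non-idle tabular state $y$, let $\phi_{i,h}=(\mathbf e_{y,a},0)$, where $\mathbf e_{y,a}$ is a coordinate vector. At an idle state, let $\phi_{i,h}=(0,f_{i,h}(\text{history},a))$ for an arbitrary bounded scalar function $f_{i,h}$. Greedy rules ignore the history at non-idle states, and advantages vanish at idle ones. Thus \eqref{eq:real} holds with $\zeta=0$. Yet the backup of the last feature can be an arbitrary bounded function of the history, so it need not be linear.

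Three parts of Theorem~\ref{thm:main} are constrained by known lower bounds. The rate $\eps^{-2}$ is necessary already for a two-armed bandit~\cite{mannor}. The solution concept cannot be strengthened to Nash equilibrium: every one-step binary-action game satisfies our assumption with $d=1$, and finding an approximate Nash equilibrium of such a game at a sufficiently small constant accuracy takes $2^{\Omega(m)}$ payoff queries~\cite{rubinstein}. Realizability at an equilibrium alone is also insufficient, since linearity of the optimal action values permits exponential sample complexity when $m=1$~\cite{was}.

The search for an ambiguity enumerates $\Pi_i$ and can take time exponential in $dH$, although it never enumerates joint actions. We prove no polynomial running-time bound, and we do not claim that the powers of $m$, $d$, and $H$ are optimal.

\appendix
\section{Concentration bounds}
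We use Freedman's inequality~\cite{freedman} in the following form. If martingale differences $Z_k$ satisfy $|Z_k|\le B$ and their conditional variances sum to at most $v$ almost surely, then
\begin{equation}\label{eq:freedman}
\mathbb P\Bigl\{\sum_kZ_k>\sqrt{2vt}+\tfrac23Bt\Bigr\}\le e^{-t}\qquad(t>0).
\end{equation}

\begin{lemma}[Accuracy of an execution]\label{lem:accurate}
Conditionally on the past, an execution violates \eqref{eq:accurate} with probability at most $4He^{-L}$.
\end{lemma}
\begin{proof}
In the norm whose unit ball is $\Theta_h$, that ball has a $1/2$-net of size at most $5^d$. A linear functional bounded in absolute value by $\nu/2$ on the net is bounded by $\nu$ on $\Theta_h$. For a fixed rule and net point, we average $n_0$ independent variables in $[-2,2]$. By Hoeffding's inequality, the error exceeds $\nu/2$ with probability at most $2e^{-n_0\nu^2/32}\le2e^{-\ell-2d-L}$. Summing over layers, rules, and net points gives at most $2He^{-L}$. The value estimate fails with probability at most $2e^{-L}$.
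\end{proof}

\begin{lemma}[Samples from a probe list]\label{lem:design}
Let $z_1,\ldots,z_N$ be independent samples from a list, and let $\hL=\lambda I+\sum_kz_kz_k^\top$. Then \eqref{eq:design} fails with probability at most $e^{-L}$. The bound $\sum_k\norm{z_k}_{\Lambda^{-1}}^2\le3d$ also fails with probability at most $e^{-L}$.
\end{lemma}
\begin{proof}
For unit vectors $w,w'$, the variables $(w^\top\Lambda^{-1/2}z_k)(z_k^\top w')$ are bounded by $\lambda^{-1/2}$, and their second moments sum to at most one. Center them and apply \eqref{eq:freedman} with $t=6dL\le\lambda/66$. Except with probability $e^{-6dL}$,
\[
w^\top\Lambda^{-1/2}(\hL-\Lambda)w'\le\sqrt{2t}+\frac{4t}{3\sqrt\lambda}\le\frac{\sqrt\lambda}4.
\]
The unit sphere has a $1/4$-net of size at most $9^d$, and the operator norm is at most twice the maximum over pairs of net points. Since $81^de^{-6dL}\le e^{-L}$, the first part of \eqref{eq:design} follows. Multiplying on the right by $\Lambda^{-1/2}$, whose norm is at most $\lambda^{-1/2}$, gives the second part.

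The variables $\lambda\norm{z_k}_{\Lambda^{-1}}^2$ lie in $[0,1]$, and their means sum to at most $\lambda d$. Using $e^t\le1+2t$ on $[0,1]$, we get $\E\exp(\lambda\sum_k\norm{z_k}_{\Lambda^{-1}}^2)\le e^{2\lambda d}$. Markov's inequality bounds the last failure probability by $e^{-\lambda d}\le e^{-L}$.
\end{proof}

\section{Episode count and failure probability}\label{app:budget}
Every pass that does not return adds one probe, and a full list stops the algorithm. Hence there are at most $mHdL$ passes on every outcome. A pass uses at most $2mHN$ episodes in Steps 1--2, $mJn_0$ in Step~4, and $mn$ in Step~5. With $\ell=2dL$,
\[
N=O(md^3H^3L^2\eps^{-2}),\qquad Jn_0=O(d^4H^6L^4\eps^{-2}).
\]
Multiplication gives the count in Theorem~\ref{thm:main}.

Each statistical guarantee holds conditionally on the preceding history. In particular, the realizability of the labels does not depend on the success of earlier steps, because every suffix is a layered mixture. By Hoeffding's inequality, an average in Step~5 errs by more than $\eps/(8H)$ with probability at most $2e^{-\beta^2}\le2e^{-L}$. The total failure probability is therefore at most
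\[
mHdL\,(3mH+4mHJ+2mH)\,e^{-L}\le\delta.
\]

\section{Proof of Theorem~\ref{thm:classes}}\label{app:classes}
As in~\cite{wang}, each player runs exponential weights over its policies. Use $K=\lceil4(H\ell+L)/\eps^2\rceil$ rounds. In round $k$, the players independently draw $\pi_i^k$ from their current distributions $p_i^k$. Each player $i$ runs \Eval{} against $\pi_{-i}^k$ and uses the output $\widetilde V_i^k\in[0,1]^{\Pi_i}$ as its gain vector. Let $\mu$ be uniform on $\pi^1,\ldots,\pi^K$.

With the standard learning rate, exponential weights guarantees~\cite[Theorem~2.2]{cbl}
\[
\sum_k\bigl(\widetilde V_i^k(\pi_i')-\ip{p_i^k}{\widetilde V_i^k}\bigr)\le\sqrt{KH\ell/2}
\qquad(\pi_i'\in\Pi_i).
\]
Given the earlier rounds, $\widetilde V_i^k$ is independent of $\pi_i^k$. By the Azuma--Hoeffding inequality, replacing $\ip{p_i^k}{\widetilde V_i^k}$ by $\widetilde V_i^k(\pi_i^k)$ adds at most $\sqrt{KL/2}$, except with probability $e^{-L}$. The two square roots sum to at most $K\eps/2$. By Proposition~\ref{prop:eval}, passing to true values adds at most $2K\alpha=K\eps/4$. Dividing by $K$ proves the equilibrium bound. The failure probability is at most $m(1+4KHJ)e^{-L}\le\delta$, and the number of episodes is at most $mKJn_0$.\qed

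\end{document}
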